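\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{dialogue}

\newcommand{\K}{{\sf K}}
\newcommand{\M}{{\sf M}}
\newcommand{\B}{{\sf B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\phi}{\varphi}
\renewenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\boxtimes$\end{trivlist}}

\begin{document}

\title{Dynamic Logic of Trust in Forgeable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the dynamic logic of trust-based beliefs of Jiang, Naumov, and Zhang, data variables can be correlated in any way. We study what happens when all of them can be forged, so that every combination of values is possible. We assume finitely many variables and let beliefs be informed by the datasets of a family that contains the empty set and is closed under intersections and under the permitted announcements. We prove two dichotomies. First, finite axiomatisability, decidability, and the finite model property are each equivalent to $\beta$-acyclicity of the family. In the acyclic case, one additional axiom gives a strongly complete system. Second, suppose that values are messages that can be sent in any state of affairs, that a variable is trustworthy exactly when its message is true, and that atomic propositions do not depend on the messages. Then the logic is decidable exactly when the family is built from stars by taking disjoint unions and adding common variables.
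\end{abstract}

\section{Introduction}

\begin{dialogue}
\speak{The SEC} Today the SEC grants approval for \#Bitcoin ETFs \dots
\speak{Its Chair} The @SECGov twitter account was compromised \dots
\end{dialogue}

These posts appeared minutes apart on January 9, 2024. An intruder published the first one on the official account of the US Securities and Exchange Commission~\cite{sec}. The second came from the account of the Commission's chair. Let data variables $x$ and $y$ hold the two texts.

Jiang, Naumov, and Zhang~\cite{jnz} designed a logic for such episodes. A set of data variables is called a {\em dataset}. Formula $[Y]\phi$ says that $\phi$ holds once the values of dataset $Y$ are made public. Formula $\B^T_X\phi$ says that $\phi$ is believed by anyone who sees dataset $X$, in addition to the public data, and trusts dataset $T$. Belief that relies on no trust is knowledge, written $\K_X\phi$. In our example,
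$$
[x]\B^x_\varnothing(\mbox{``the funds are approved''})
\quad\mbox{and}\quad
[x,y]\B^{x,y}_\varnothing\bot.
$$

The axioms of~\cite{jnz} are complete for models with an arbitrary set of possible worlds. In such a model, the value of one variable can exclude values of another with certainty. For instance, there might be no world in which the Commission contradicts its chair. But an intruder can type anything. Once forgery is possible, any text on one account can appear together with any text on the other, and only trust connects them. This has logical consequences, such as
\begin{equation}\label{intro eq}
\K_x\B^y_y\phi\to\B^y_\varnothing\phi.
\end{equation}
Indeed, a reader of $x$ cannot exclude any value of $y$. If she knows that a trusting reader of $y$ believes $\phi$, then this belief does not depend on what $y$ says. Formula~(\ref{intro eq}) is not provable in~\cite{jnz}. It can fail in a model with two worlds that differ in both variables.

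We consider two accounts of forgeable data. In an {\em independent model}, every combination of values occurs in some world, and trustworthiness remains an arbitrary label, as in~\cite{jnz}. A {\em message model} also explains the label. Each value is a message about the state of affairs, any messages can be sent in any state, and a variable is trustworthy when its message is true.

\vspace{1mm}\noindent
{\bf Question:} {\em can the laws of trust-based beliefs in these models be axiomatised, and can they be recognised by an algorithm?}

\vspace{1mm}
The answer depends on who sees what. Imagine three traders, each following one of the feeds $x$, $y$, and $z$. If $x$ can be announced, then beliefs can also be informed by the datasets $\{x,y\}$ and $\{x,z\}$. We will see that the resulting logic is decidable under both accounts. If $y$ can be announced too, then dataset $\{y,z\}$ appears and closes a cycle. Both logics become undecidable, and the logic of independent models ceases to be finitely axiomatisable.

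\section{Related Literature}

Modality $\K_X$ is studied in~\cite{gls,bv}, announcements of values in~\cite{egw}, and modality $\B^T_X$ in~\cite{jn}. We take the language, the semantics, and nine axioms from~\cite{jnz}.

Independent models correspond to the {\em full systems} of Lomuscio, van der Meyden, and Ryan~\cite{lmr}. They axiomatise and decide the logic of knowledge of agents each of whom sees a single variable. Our Independence axiom extends the idea of their axiom to overlapping datasets. At the other extreme, if each of $n$ agents sees all variables but her own, one obtains the product logic ${\sf S5}^n$. It is finitely axiomatisable and decidable for $n=2$, see~\cite{gkwz}. For $n\ge 3$, it is neither finitely axiomatisable~\cite{johnson} nor decidable~\cite{maddux}. Our first dichotomy covers the patterns of observation between these extremes.

The notion of $\beta$-acyclicity comes from database theory~\cite{fagin}, and so does the principle that pairwise consistent pieces of data can be joined over an acyclic scheme~\cite{bfmy}. We use two methods from algebraic logic: the step-by-step construction of representations~\cite{hh} and Monk's use of Ramsey's theorem~\cite{monk}. We build finite models by eliminating one variable at a time, as is done for the fluted and the adjacent fragments of first-order logic~\cite{pst,bkp}. In those fragments, the variables of an atom form an interval in a fixed linear order. Families of intervals are a special case of $\beta$-acyclic families.

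In message models, trust acts as a guard on a quantifier. Guarded and unguarded quantifiers are also combined in the triguarded fragment~\cite{krs}, where the restriction is on the number of free variables. The base case of our decision procedure adapts the quasimodel method for products with ${\sf S5}$, see~\cite{gkwz,alt}. We know of no earlier classification of the families of datasets for either class of models.

\section{Contribution and Outline}

We fix finitely many variables and a family $\cH$ of the datasets that can inform beliefs. The family contains $\varnothing$ and is closed under intersections and under the permitted announcements. Any dataset can be trusted.

For independent models, Theorem~\ref{first dichotomy} shows that finite axiomatisability, the finite model property, and decidability all hold if $\cH$ is $\beta$-acyclic and all fail otherwise. In the acyclic case, we give a strongly complete system.

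For message models, Theorem~\ref{second dichotomy} shows that the logic is decidable exactly when $\cH$ satisfies a strictly stronger condition, which we call tameness. The boundary moves because trust can tie together variables that nobody sees together. We do not axiomatise the logic of message models.

Sections~\ref{model section} and~\ref{syntax section} define the models and the language. Section~\ref{families section} introduces the two conditions on $\cH$. Sections~\ref{axioms section}--\ref{cycles section} prove the first dichotomy and Section~\ref{message section} proves the second. Section~\ref{conclusion section} lists what remains open.

\section{Trustworthiness Models}\label{model section}

Throughout the paper, $V$ is a finite nonempty set of data variables, and the set of atomic propositions is countably infinite. Given nonempty sets $D_x$ for $x\in V$, we write $D^X$ for $\prod_{x\in X}D_x$ and $d_X$ for the restriction of a tuple $d$ to $X$.

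\begin{definition}[\cite{jnz}]
A trustworthiness model consists of a set $W$ of worlds, an equivalence relation $\sim_x$ on $W$ for each $x\in V$, a set $\cT_w\subseteq V$ of trustworthy variables for each $w\in W$, and a set $\pi(p)\subseteq W\times\mathcal{P}(V)$ for each atomic proposition $p$.
\end{definition}
Notation $w\sim_X u$ means that $w\sim_x u$ for all $x\in X$. The {\em values} of $x$ are the equivalence classes of $\sim_x$.

\begin{definition}
A trustworthiness model is independent if, for any worlds $\{w_x\}_{x\in V}$, there is a world $w$ such that $w\sim_x w_x$ for each $x\in V$.
\end{definition}

\begin{definition}\label{message model}
A message model is given by a nonempty set $S$ of states, a nonempty set $D_x$ of messages for each $x\in V$, and a set $\|a\|_x\subseteq S$ for each $a\in D_x$. It is a trustworthiness model in which
\begin{enumerate}
\item $W=S\times D^V$,
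\item $(s,d)\sim_x(s',d')$ iff $d_x=d'_x$,
\item $\cT_{(s,d)}=\{x\in V\mid s\in\|d_x\|_x\}$,
\item whether $((s,d),U)\in\pi(p)$ does not depend on $d$.
\end{enumerate}
\end{definition}
Informally, $\|a\|_x$ is the set of states in which message $a$ is true. Item~4 says that forging a post does not change the facts. Each message model is independent.

\section{Syntax and Semantics}\label{syntax section}

\begin{definition}\label{signature}
A signature is a pair $(\cH,\cA)$ of families of datasets, both containing $\varnothing$, such that $\cH$ is closed under intersections, $\cA$ is closed under unions, and $X\cup Y\in\cH$ for all $X\in\cH$ and $Y\in\cA$.
\end{definition}
We fix a signature. Its language $\Phi$ is given by the grammar
$$
\phi::=p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\B^T_X\phi\;|\;[Y]\phi,
$$
where $T\subseteq V$, $X\in\cH$, and $Y\in\cA$. We abbreviate $\B^\varnothing_X$ as $\K_X$ and $\neg\K_X\neg$ as $\M_X$. The language of~\cite{jnz} is the case $\cH=\cA=\mathcal{P}(V)$.

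\begin{definition}[\cite{jnz}]\label{sat}
For a world $w$ and a set $U\subseteq V$ of announced variables, relation $w,U\Vdash\phi$ has the usual Boolean clauses, and
\begin{enumerate}
\item $w,U\Vdash p$ if $(w,U)\in\pi(p)$,
\item $w,U\Vdash\B^T_X\phi$ if $u,U\Vdash\phi$ whenever $w\sim_{X\cup U}u$ and $T\subseteq\cT_u$,
\item $w,U\Vdash[Y]\phi$ if $w,U\cup Y\Vdash\phi$.
\end{enumerate}
\end{definition}
A formula is {\em satisfiable} in a class of models if it holds at some pair $w,U$ in some model of the class. It is {\em valid} if its negation is not satisfiable. The {\em logic} of the class is the set of its valid formulae. We write $w\Vdash\phi$ for $w,\varnothing\Vdash\phi$.

The last condition of Definition~\ref{signature} reflects that a reader of $X$ sees $X\cup Y$ after $Y$ is announced. Closure under intersections adds no expressive power, since $\B^T_{X\cap Y}\phi$ is equivalent to $\K_X\B^T_Y\phi$ in independent models.

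\begin{lemma}\label{static}
From $\phi\in\Phi$ one can compute an announcement-free formula $\phi^*\in\Phi$ such that $\phi$ is satisfiable in independent models iff $w\Vdash\phi^*$ for a world $w$ of such a model. The same is true for finite independent models and for message models. If $\phi$ is announcement-free, then $\phi^*=\phi$.
\end{lemma}
\begin{proof}
Suppose that $w,U\Vdash\phi$. Keep only the worlds $u\sim_U w$, and let $p$ hold at $u,Y$ if it used to hold at $u,U\cup Y$. The new model is in the same class, and $w\Vdash\phi$ in it. So only satisfaction with $U=\varnothing$ matters.

For each $p$ in $\phi$ and each nonempty $U\in\cA$, take a new atomic proposition $p^U$, and let $p^\varnothing=p$. Extend this translation so that it commutes with the Boolean connectives, $(\B^T_X\psi)^U=\B^T_{X\cup U}\psi^U$, and $([Y]\psi)^U=\psi^{U\cup Y}$. If $p^U$ is given the truth value at $w,\varnothing$ that $p$ has at $w,U$, then, by induction, $w,U\Vdash\psi$ iff $w\Vdash\psi^U$. Either valuation can be defined from the other. Let $\phi^*=\phi^\varnothing$.
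\end{proof}

\section{Acyclic and Tame Families}\label{families section}

\begin{definition}
A cycle in a family of datasets consists of members $X_1,\dots,X_n$ and distinct variables $x_1,\dots,x_n$, where $n\ge 3$, such that
$X_i\cap\{x_1,\dots,x_n\}=\{x_i,x_{i+1}\}$ for each $i$, with indices modulo $n$. A family is acyclic if it has no cycle.
\end{definition}
This is $\beta$-acyclicity~\cite{fagin}. It is preserved when members are removed and when a variable is removed from all members. The next lemma is a known result.

\begin{lemma}[\cite{bk}, see also~\cite{bb}]\label{nest}
If a finite acyclic family has a nonempty union, then this union has a variable $x$ such that the members containing $x$ are linearly ordered by inclusion.
\end{lemma}

\begin{lemma}\label{ear}
Any acyclic family $\cX$ with at least two members has distinct members $Y$ and $Y'$ such that $X\cap Y\subseteq Y'$ for each $X\in\cX\setminus\{Y\}$.
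\end{lemma}
\begin{proof}
Start with $N=\varnothing$. As long as no distinct members satisfy $Y\setminus N\subseteq Y'\setminus N$, apply Lemma~\ref{nest} to the family $\{X\setminus N\mid X\in\cX\}$ and add the resulting variable to $N$. Each added variable lies in only one member of $\cX$. Thus, when the process stops, $X\cap Y\subseteq Y\setminus N\subseteq Y'$ for each member $X\neq Y$.
\end{proof}

\begin{lemma}\label{shortest}
If $X_1,\dots,X_n$ are the members of a shortest cycle, then each variable belongs to at most one of them, to exactly two consecutive ones, or to all.
\end{lemma}
\begin{proof}
Let $y$ belong to at least two of the members but not to all. Then there are $i$ and $l$, with $2\le l\le n-1$, such that $y$ is in $X_i$ and $X_{i+l}$ and in none of $X_{i+1},\dots,X_{i+l-1}$. Members $X_i,\dots,X_{i+l}$ and variables $y,x_{i+1},\dots,x_{i+l}$ form a cycle. Hence $l=n-1$, and $y$ lies in exactly two consecutive members.
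\end{proof}

\begin{definition}\label{tame}
Tameness of a family $\cH$ containing $\varnothing$ is defined inductively by three rules.
\begin{enumerate}
\item {\em Star:} $\cH$ is tame if, for some variable $b$, each member has at most one variable other than $b$.
\item {\em Sum:} the union of two tame families with no variable in common is tame.
\item {\em Cone:} $\cH$ is tame if some variable $z$ belongs to all its nonempty members and the family $\{X\setminus\{z\}\mid X\in\cH\}$ is tame.
\end{enumerate}
\end{definition}
A star has no cycle, and the other two rules do not create one. So tame families are acyclic. The family $\{\varnothing,\{x\},\{y\},\{x,y,z\}\}$ is acyclic but not tame.

\section{Axioms}\label{axioms section}

Our system has all propositional tautologies and all instances in $\Phi$ of the following axioms. The first nine are from~\cite{jnz}.
\begin{enumerate}
\item Truth: $\K_X\phi\to\phi$,
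\item Distributivity: $\B^T_X(\phi\to\psi)\to(\B^T_X\phi\to\B^T_X\psi)$, and likewise for $[Y]$,
\item Negative Introspection: $\neg\B^T_X\phi\to\K_X\neg\B^T_X\phi$,
\item Monotonicity: $\B^T_X\phi\to\B^{T'}_{X'}\phi$, where $T\subseteq T'$ and $X\subseteq X'$,
\item Trust: $\B^T_X(\B^T_Y\phi\to\phi)$,
\item Combination: $[X][Y]\phi\leftrightarrow[X\cup Y]\phi$,
\item Commutativity: $[Y]\B^T_X\phi\leftrightarrow\B^T_{X\cup Y}[Y]\phi$,
\item Duality: $\neg[Y]\phi\leftrightarrow[Y]\neg\phi$,
\item Empty Announcement: $[\varnothing]\phi\leftrightarrow\phi$,
\item Independence: if $\cX\subseteq\cH$ and $X\cap Y\subseteq Z$ for each $X\in\cX$, then
$$
\Big(\M_Z\K_Y\psi\wedge\bigwedge_{X\in\cX}\K_X\phi_X\Big)\to\M_\varnothing\Big(\psi\wedge\bigwedge_{X\in\cX}\phi_X\Big).
$$
\end{enumerate}
Informally, the Independence axiom says that a forger can overwrite $Y$ unnoticed by the readers of the datasets in $\cX$, provided that she leaves $Z$ unchanged.

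The inference rules are Modus Ponens and the two Necessitation rules, which derive $\B^T_X\phi$ and $[Y]\phi$ from $\phi$. Notation $F\vdash\phi$ means that Modus Ponens alone yields $\phi$ from $F$ and the theorems of the system.

\begin{theorem}[strong soundness]\label{soundness}
If $F\vdash\phi$ and all formulae of $F$ hold at a pair $w,U$ in an independent model, then $w,U\Vdash\phi$.
\end{theorem}
\begin{proof}
The first nine axioms hold in all trustworthiness models~\cite{jnz}, and the rules preserve truth at all pairs of a model. Suppose that the antecedent of the Independence axiom holds at $w,U$. Take a world $u\sim_{Z\cup U}w$ such that $u,U\Vdash\K_Y\psi$. By independence, some world $v$ agrees with $u$ on $Y$ and with $w$ outside $Y$. Then $v\sim_{Y\cup U}u$ and $v\sim_U w$. Also, $v\sim_X w$ for each $X\in\cX$, because $X\cap Y\subseteq Z$. So $\psi$ and all $\phi_X$ hold at $v,U$.
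\end{proof}

\section{Completeness}

In this section, $\cH$ is acyclic. The canonical model of~\cite{jnz} is a tree and is not, in general, independent. We instead label all points of a product with maximal consistent sets, one point at a time.

\subsection{Canonical Model}

For maximal consistent sets $F,G$ and a dataset $X\in\cH$, let $F\approx_X G$ if $\phi\in G$ whenever $\K_X\phi\in F$. By the Truth and the Negative Introspection axioms, $\approx_X$ is reflexive and Euclidean, and hence an equivalence relation. By the Monotonicity axiom, $F\approx_X G$ implies $F\approx_Z G$ for $Z\subseteq X$. By Negative Introspection and symmetry, sets related by $\approx_X$ contain the same formulae of the form $\B^T_X\phi$.

Call a dataset $T$ {\em admissible} for $F$ if $F$ contains all formulae $\B^T_Y\chi\to\chi$. By the Truth axiom, $\varnothing$ is always admissible. The next argument is from~\cite{jn,jnz}.

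\begin{lemma}\label{witness}
If $\B^T_X\phi\notin F$, then there is a maximal consistent set $G\approx_X F$ such that $\phi\notin G$ and $T$ is admissible for $G$.
\end{lemma}
\begin{proof}
Otherwise, $\phi$ is derivable from finitely many formulae, each of which either has the form $\B^T_Y\chi\to\chi$ or is a formula $\psi$ with $\K_X\psi\in F$. Prefixed with $\B^T_X$, each of them belongs to $F$, by the Trust and the Monotonicity axiom respectively. Then $\B^T_X\phi\in F$ by Necessitation and Distributivity.
\end{proof}

\begin{lemma}\label{glue}
Let $\cX\subseteq\cH$ be nonempty and let $\{F_X\}_{X\in\cX}$ be maximal consistent sets such that $F_X\approx_{X\cap Y}F_Y$ for all $X,Y\in\cX$. Then there is a maximal consistent set $G$ such that $G\approx_X F_X$ for each $X\in\cX$.
\end{lemma}
\begin{proof}
We use induction on the size of $\cX$. The case of one member is trivial. Otherwise, take $Y,Y'$ from Lemma~\ref{ear}, and let $\cX'=\cX\setminus\{Y\}$ and $Z=Y\cap Y'$. The induction hypothesis gives a set $F$ with $F\approx_X F_X$ for all $X\in\cX'$. Then $F\approx_Z F_{Y'}\approx_Z F_Y$. It suffices to show that the set
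$$
\{\psi\mid\K_Y\psi\in F_Y\}\cup\bigcup_{X\in\cX'}\{\phi\mid\K_X\phi\in F\}
$$
is consistent, since any maximal consistent extension of it can serve as $G$.

Each part of this union contains $\top$ and is closed under conjunction. So, if it is inconsistent, then $\vdash\neg(\psi\wedge\bigwedge_{X\in\cX'}\phi_X)$ for some $\K_Y\psi\in F_Y$ and $\K_X\phi_X\in F$. Since $F\approx_Z F_Y$, we have $\M_Z\K_Y\psi\in F$. Also, $X\cap Y\subseteq Z$ for $X\in\cX'$. The Independence axiom now gives $\M_\varnothing(\psi\wedge\bigwedge_{X\in\cX'}\phi_X)\in F$. By Necessitation, this contradicts the consistency of $F$.
\end{proof}

Let $W=\mathbb{N}^{V\cup\{*\}}$, where $*$ is an additional coordinate, and let $w\sim_x u$ if $w_x=u_x$. A partial function $f$ from $W$ to maximal consistent sets is {\em coherent} if $w\sim_X u$ implies $f(w)\approx_X f(u)$ for all $X\in\cH$ and all $w,u$ in its domain. A finite nonempty coherent function can be extended in two ways.

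\vspace{1mm}\noindent
{\em Filling a point $w$ outside the domain.} Let $\cX$ consist of those $X\in\cH$ for which the domain has a point $w^X\sim_X w$. Note that $\varnothing\in\cX$. For $X,Y\in\cX$, we have $w^X\sim_{X\cap Y}w^Y$ and $X\cap Y\in\cH$. Thus, Lemma~\ref{glue} applies to the sets $f(w^X)$. Let $f(w)$ be the resulting set and let $\cT_w=\varnothing$. If an old point $u$ satisfies $u\sim_X w$, then $f(u)\approx_X f(w^X)\approx_X f(w)$. So coherence is preserved.

\vspace{1mm}\noindent
{\em Adding a witness for $\B^T_X\phi\notin f(w)$.} Take $G$ from Lemma~\ref{witness}. Let $w'$ agree with $w$ on $X$ and have previously unused numbers in all other coordinates, including $*$. Let $f(w')=G$ and $\cT_{w'}=T$. If an old point $u$ satisfies $u\sim_Y w'$, then $Y\subseteq X$, and hence $f(u)\approx_Y f(w)\approx_Y G$. So coherence is again preserved.

\vspace{1mm}
Given a maximal consistent set $F_0$, start with a single point $w_0$, where $f(w_0)=F_0$ and $\cT_{w_0}=\varnothing$. There are countably many points and formulae. Schedule the two operations so that each point enters the domain and each formula $\B^T_X\phi\notin f(w)$ receives a witness. In the limit, $f$ is total and coherent, and $\cT_w$ is admissible for $f(w)$ for each $w$. Finally, let
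$$\pi(p)=\{(w,U)\mid U\in\cA,\ [U]p\in f(w)\}.$$
This defines the {\em canonical model} for $F_0$. It is independent because $W$ is a product.

\subsection{Properties of the Canonical Model}

\begin{lemma}\label{belief lemma}
$\B^T_X\phi\in f(w)$ iff $\phi\in f(u)$ for each $u\sim_X w$ such that $T\subseteq\cT_u$.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ By coherence, $\B^T_X\phi\in f(u)$. Then $\B^{\cT_u}_X\phi\in f(u)$ by the Monotonicity axiom, and $\phi\in f(u)$ by admissibility.

\noindent$(\Leftarrow):$ If $\B^T_X\phi\notin f(w)$, then the witness added for this formula violates the right-hand side.
\end{proof}

The prefix $[U]$ in the truth lemma is a device from~\cite{jnz}.

\begin{lemma}\label{truth}
$w,U\Vdash\phi$ iff $[U]\phi\in f(w)$, for all $w\in W$, $U\in\cA$, and $\phi\in\Phi$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. The atomic case is the definition of $\pi$. By Duality, Distributivity, and Necessitation, $[U]$ provably commutes with $\neg$ and $\to$, which settles the Boolean cases. The case $[Y]\psi$ follows from the Combination axiom. By the Commutativity axiom, $[U]\B^T_X\psi\in f(w)$ iff $\B^T_{X\cup U}[U]\psi\in f(w)$. By Lemma~\ref{belief lemma} and the induction hypothesis, the latter is equivalent to $w,U\Vdash\B^T_X\psi$.
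\end{proof}

\subsection{Completeness: Final Step}

\begin{theorem}[strong completeness]\label{completeness}
If $\cH$ is acyclic and $F\nvdash\phi$, then there is a world $w$ of an independent model such that $w\Vdash\psi$ for each $\psi\in F$ and $w\nVdash\phi$.
\end{theorem}
\begin{proof}
Extend $F\cup\{\neg\phi\}$ to a maximal consistent set $F_0$ and take its canonical model. By Lemma~\ref{truth} and the Empty Announcement axiom, $w_0\Vdash\psi$ iff $\psi\in F_0$.
\end{proof}

\section{Finite Model Property}

A {\em colouring} is a function $c$ from a product $D^V$ to a finite set of colours. It is {\em finite} if $D^V$ is finite. The {\em $X$-profile} of a tuple $d$ is the set
$c_X(d)=\{c(d')\mid d'_X=d_X\}$.

\begin{lemma}\label{twin}
Let $\cX$ be an acyclic family of subsets of $V$ with $V\in\cX$. For each colouring $c$, there is a finite colouring $c'$ such that each tuple $d'$ of $c'$ has a twin: a tuple $d$ of $c$ such that $c'_X(d')=c_X(d)$ for all $X\in\cX$.
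\end{lemma}
\begin{proof}
We use induction on the size of $V$, starting with the trivial case of no variables. By Lemma~\ref{nest}, there is a variable $x$ such that the members containing it form a chain $Z_1\subsetneq\dots\subsetneq Z_k=V$. Let $Y_i=Z_i\setminus\{x\}$ and $Y_0=\varnothing$. Below, $Y$ ranges over the members of $\cX$ that do not contain $x$. Write the tuples of $c$ as $(a,e)$, where $a\in D_x$ and $e\in D^{Y_k}$.

\vspace{1mm}\noindent{\em Removing $x$.} Consider the word
$$\sigma(a,e)=\big(c_{Z_1}(a,e),\dots,c_{Z_k}(a,e)\big).$$
Its last letter is the singleton $\{c(a,e)\}$, whose element we call the colour of the word. Let $S(e)=\{\sigma(a,e)\mid a\in D_x\}$, and let $S_i(e)$ be the set of prefixes of length $i$ of the words in $S(e)$. Let $R_Y(e)=c_Y(a,e)$, which does not depend on $a$. For each $e$:
\begin{enumerate}
\item[(a)] $S_i(e)$ is nonempty and equals $S_i(e')$ whenever $e'_{Y_i}=e_{Y_i}$;
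\item[(b)] if $\tau\in S_i(e)$, then the last letter of $\tau$ is the set of colours of the words that extend $\tau$ and lie in some $S(e')$ with $e'_{Y_i}=e_{Y_i}$;
\item[(c)] $R_Y(e)$ is the set of colours of the words that lie in some $S(e')$ with $e'_Y=e_Y$.
\end{enumerate}
Items (a) and (c) are immediate. For (b), let $\tau$ be a prefix of $\sigma(a,e)$. Each element of $c_{Z_i}(a,e)$ is the colour of a word $\sigma(a,e')$ with $e'_{Y_i}=e_{Y_i}$, and this word extends $\tau$. Conversely, the colour of any word belongs to each of its letters.

Colour the tuple $e$ with the pair $(S(e),\{R_Y(e)\}_Y)$, and apply the induction hypothesis to this colouring and the family $\{X\setminus\{x\}\mid X\in\cX\}$. We obtain a finite colouring on a product $E^{Y_k}$. We use the same notation $S(e)$ and $R_Y(e)$ for its components. Each of (a), (b), and (c) is a statement about the colour of $e$ and one profile of $e$. Since twins exist, all three hold in $E^{Y_k}$.

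\vspace{1mm}\noindent{\em Restoring $x$.} Let $N$ bound the sizes of the sets $S(e)$. For each nonempty set $L$ of at most $N$ letters, fix a surjection $g_L:\mathbb{Z}_N\to L$. Let $D'_x=\mathbb{Z}_N^k$, and $D'_y=E_y\times\mathbb{Z}_N$ for $y\ne x$. A tuple $d'$ of the new product is a triple $(a,e,m)$, where $a\in\mathbb{Z}_N^k$, $e\in E^{Y_k}$, and $m\in\mathbb{Z}_N^{Y_k}$. Let
$$
r_i=a_i+\sum_{y\in Y_i\setminus Y_{i-1}}m_y.
$$
Build a word $\sigma'(d')\in S(e)$ letter by letter. If $\tau$ is the prefix of length $i-1$ built so far, then the next letter is $g_L(r_i)$, where $L=\{\ell\mid\tau\ell\in S_i(e)\}$. Let $c'(d')$ be the colour of this word.

By (a), the first $i$ letters depend only on $d'_{Z_i}$. Fix $d'_{Z_i}$ and vary the rest of $d'$. Then $e$ varies freely outside $Y_i$. Independently, $r_{i+1},\dots,r_k$ take all values, because the sets $Y_j\setminus Y_{j-1}$ for $j>i$ are nonempty and disjoint. By (b), the profile $c'_{Z_i}(d')$ is thus the $i$-th letter of $\sigma'(d')$. If instead $d'_Y$ is fixed, then $a$ is free, and so are all of $r_1,\dots,r_k$. By (c), $c'_Y(d')=R_Y(e)$.

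Let $e^*$ be a twin of $e$. Since $S(e)=S(e^*)$, we have $\sigma'(d')=\sigma(a^*,e^*)$ for some $a^*\in D_x$. Also, $R_Y(e)=c_Y(a^*,e^*)$. Therefore, $(a^*,e^*)$ is a twin of $d'$.
\end{proof}

\begin{theorem}\label{fmp}
If $\cH$ is acyclic, then each formula satisfiable in an independent model is satisfiable in a finite independent model.
\end{theorem}
\begin{proof}
By Lemma~\ref{static}, it suffices to consider an announcement-free formula $\phi$ true in a world of an independent model. The {\em type} of a world $w$ consists of $\cT_w$ and the set of subformulae of $\phi$ true in $w$. Colour each tuple of values with the nonempty set of types of the worlds that have these values. The family $\cH\cup\{V\}$ is acyclic because $V$ cannot be a member of a cycle. Let $c'$ be the finite colouring that Lemma~\ref{twin} gives for this family.

Take as worlds the pairs $(d',t)$ with $t\in c'(d')$. Read the values from $d'$, and the trustworthy variables and atomic propositions from $t$. This model is finite and independent. For each $(d',t)$, a twin of $d'$ is the tuple of values of an old world $w$ of type $t$. For each $X\in\cH$, the same types occur in the $\sim_X$-class of $(d',t)$ as in that of $w$. By induction, $(d',t)$ satisfies exactly the subformulae listed in $t$. The case $X=\varnothing$ shows that all old types occur, so $\phi$ is satisfied.
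\end{proof}

\section{Cycles}\label{cycles section}

In the first two parts of this section, $\cH$ has a cycle. Fix a shortest one, with members $X_1,\dots,X_n$ and variables $x_1,\dots,x_n$. Let $Z_i=X_{i-1}\cap X_i$ and $C=\bigcap_iX_i$. By Lemma~\ref{shortest}, $Z_i\cap Z_{i+1}=C$.

\subsection{Undecidability}

A {\em triangle sentence} is a first-order sentence
$$
\xi=\forall u_1u_2u_3\,\theta\wedge\bigwedge_{r\in R}\forall u_1\exists u_2\,r(u_1,u_2),
$$
where $R$ is a finite set of binary relation symbols and $\theta$ is a Boolean combination of atoms $r(u_i,u_j)$ with $i\ne j$. The symbols in $\theta$ need not belong to $R$, and equality is not used.

Take atomic propositions $e_1,\dots,e_n$ and, for each symbol $r$ of $\xi$ and each $i\le 3$, propositions $r_i$ and $\bar r_i$. Let $\delta=\bigwedge_i e_i$. Obtain $\theta'$ from $\theta$ by replacing $r(u_i,u_{i+1})$ with $r_i$ and $r(u_{i+1},u_i)$ with $\bar r_i$, where $u_4$ stands for $u_1$. Let $\mu_\xi=\delta\wedge\K_\varnothing\chi$, where $\chi$ is the conjunction of the formulae
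\begin{align}
&q\to\K_{X_i}q &&\mbox{for each proposition $q$ with index $i$},\label{mu a}\\
&\textstyle\big(\bigwedge_{l\ne i,j}e_l\big)\to(r_i\leftrightarrow\bar r_j) &&\mbox{for each $r$ and distinct $i,j\le 3$},\label{mu b}\\
&\textstyle\big(\bigwedge_{l>3}e_l\big)\to\theta',\label{mu c}\\
&\delta\to\M_{Z_1}(r_1\wedge\M_{Z_2}\delta) &&\mbox{for each $r\in R$}.\label{mu d}
\end{align}

\begin{lemma}\label{triangle}
Formula $\mu_\xi$ is satisfiable in independent models iff $\xi$ is satisfiable.
\end{lemma}
\begin{proof}
$(\Leftarrow):$ Let $G$ be a model of $\xi$. Take $G^n$ as the set of worlds. In world $(g_1,\dots,g_n)$, variable $x_i$ has value $g_i$, the other variables are constant, and all variables are trustworthy. Let $e_i$, $r_i$, and $\bar r_i$ mean $g_i=g_{i+1}$, $r(g_i,g_{i+1})$, and $r(g_{i+1},g_i)$. Then (\ref{mu a}) holds. The antecedent of (\ref{mu b}) gives $g_{i+1}=g_j$ and $g_{j+1}=g_i$, and that of (\ref{mu c}) gives $g_4=g_1$, so both hold. For (\ref{mu d}), change $g_2$ to an $r$-successor of $g_1$ and then copy it to all coordinates. Thus, $\mu_\xi$ holds at each constant tuple.

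$(\Rightarrow):$ By Lemma~\ref{static}, let $w_0\Vdash\mu_\xi$. Let $G$ be the set of worlds $u\sim_C w_0$ that satisfy $\delta$. For $u,v\in G$, an {\em $i$-link from $u$ to $v$} is a world that agrees with $u$ on $Z_i$ and with $v$ on $Z_{i+1}$. Links exist by independence, since $Z_i\cap Z_{i+1}=C$. Each $u\in G$ is an $i$-link from $u$ to $u$, and it satisfies $e_i$.

Suppose that $v_1,\dots,v_n\in G$ and $w_i$ is an $i$-link from $v_i$ to $v_{i+1}$ for each $i$. Then $w_{i-1}\sim_{Z_i}w_i$. By Lemma~\ref{shortest}, any $w_i$ and $w_j$ agree on $X_i\cap X_j$. By independence, some world agrees with each $w_i$ on $X_i$. By (\ref{mu a}), this {\em joint} world agrees with $w_i$ on all propositions with index $i$.

Take $u,v\in G$ and distinct $i,j\le 3$. Form a joint world from any $i$-link from $u$ to $v$, any $j$-link from $v$ to $u$, and the worlds $u$ and $v$ themselves in the remaining positions. By (\ref{mu b}), $r_i$ holds at the first link iff $\bar r_j$ holds at the second. The pairs $(r_i,\bar r_j)$ with $i\ne j$ connect all six propositions. So there is a single truth value, which we denote by $r(u,v)$, that $r_i$ has at all $i$-links from $u$ to $v$ and $\bar r_i$ has at all $i$-links from $v$ to $u$, for all $i\le 3$.

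This makes $G$ a first-order structure. Given $v_1,v_2,v_3\in G$, form a joint world with $v_l=w_l=v_1$ for $l>3$. By (\ref{mu c}), $\theta$ holds of $v_1,v_2,v_3$. Finally, for $u\in G$ and $r\in R$, formula (\ref{mu d}) gives a world $v\in G$ and a $1$-link from $u$ to $v$ that satisfies $r_1$.
\end{proof}

We use Berger's theorem~\cite{berger}: it is undecidable whether a finite set of Wang tiles can tile $\mathbb{Z}^2$ or, equivalently, $\mathbb{N}^2$.

\begin{theorem}\label{undecidable}
If $\cH$ has a cycle, then the logic of independent models is undecidable.
\end{theorem}
\begin{proof}
We use the standard three-variable encoding of tilings. Take a symbol $s$ and a symbol for each tile, and let $R=\{s\}$. Let $\theta$ say that $t(u_1,u_2)$ for some tile $t$, and that $s(u_1,u_2)$ excludes
$t(u_1,u_3)\wedge t'(u_2,u_3)$ if $t'$ cannot be to the right of $t$, and excludes
$t(u_3,u_1)\wedge t'(u_3,u_2)$ if $t'$ cannot be above $t$.
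A tiling gives a model on $\mathbb{N}$ with $s$ as the successor relation. Conversely, a model has an infinite $s$-path $g_0,g_1,\dots$, and putting at $(k,l)$ any tile $t$ with $t(g_k,g_l)$ gives a tiling. Now apply Lemma~\ref{triangle}.
\end{proof}

\subsection{No Finite Axiomatisation}

A logic is {\em finitely axiomatisable} if it is the closure of a finite set of formulae under Modus Ponens, the Necessitation rules, and substitution.

Fix two disjoint sets of labels, called {\em spokes} and {\em hues}. A {\em good graph} is a complete undirected graph with one label on each edge such that, in any triangle,
\begin{enumerate}
\item if two edges carry different spokes, then the third carries a hue,
\item the three edges do not all carry the same hue.
\end{enumerate}
The {\em diagram} of an $n$-tuple of vertices is the $n\times n$ matrix of the labels between them, with a blank where two vertices coincide. The {\em diagram frame} is the set of all diagrams of tuples in good graphs. Two diagrams are related by $\sim_X$ if they agree on all entries $(i,j)$ with $x_i,x_j\in X$. Given a valuation $\pi$, we evaluate formulae on this frame by Definition~\ref{sat}, with all variables trustworthy. This is not a trustworthiness model, since $\sim_X$ need not be the intersection of the relations $\sim_x$. Still, the formulae true at all pairs under all valuations are closed under the rules and substitution. We call them {\em valid in the frame}.

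For $m\ge1$, use Ramsey's theorem to choose $N$ such that each $m$-colouring of the edges of the complete graph on $N$ vertices has a monochromatic triangle. Let $\mathfrak{F}_m$ be the diagram frame for spokes $a_1,\dots,a_N$ and hues $h_1,\dots,h_m$.

\begin{lemma}\label{bad frame}
For each $m$, some formula valid in independent models is not valid in $\mathfrak{F}_m$.
\end{lemma}
\begin{proof}
Treat the labels as relation symbols. Let $\xi$ be the triangle sentence in which $R$ is the set of spokes and $\theta$ is the conjunction of the formulae
\begin{align*}
&a_k(u_3,u_1)\wedge a_l(u_3,u_2)\to\textstyle\bigvee_j h_j(u_1,u_2)&&\mbox{for $k\ne l$},\\
&\neg\big(h_j(u_1,u_2)\wedge h_j(u_2,u_3)\wedge h_j(u_1,u_3)\big)&&\mbox{for $j\le m$}.
\end{align*}
In a model of $\xi$, take any element and an $a_k$-successor $v_k$ of it for each $k$. Colour each pair $k<l$ with a hue that holds of $(v_k,v_l)$. No triangle is monochromatic, contrary to the choice of $N$. So $\xi$ is unsatisfiable, and $\neg\mu_\xi$ is valid in independent models by Lemma~\ref{triangle}.

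In $\mathfrak{F}_m$, let $e_i$ mean that entry $(i,i+1)$ is blank, and let $r_i$ and $\bar r_i$ mean that it is $r$. Formula (\ref{mu a}) holds by the definition of $\sim_{X_i}$. Good graphs satisfy $\forall u_1u_2u_3\,\theta$, so (\ref{mu b}) and (\ref{mu c}) hold as in Lemma~\ref{triangle}. Formula (\ref{mu d}) holds because $\sim_{Z_1}$ and $\sim_{Z_2}$ relate all diagrams and each spoke is entry $(1,2)$ of some diagram. Thus, $\mu_\xi$ holds at the all-blank diagram.
\end{proof}

\begin{lemma}\label{limit}
Each formula valid in independent models is valid in $\mathfrak{F}_m$ for all but finitely many $m$.
\end{lemma}
\begin{proof}
Suppose that $\phi$ fails in $\mathfrak{F}_m$ for infinitely many $m$. View a diagram frame with a valuation as a first-order structure on the labels and the blank. It has a constant for the blank, a predicate for the hues, and an $n^2$-ary relation for each $U\subseteq V$ and each atomic proposition of $\phi$. Being a diagram is a first-order property of a matrix, so the failure of $\phi$ is expressed by one first-order sentence. By the compactness and the L\"owenheim--Skolem theorems, $\phi$ fails in a diagram frame $\mathfrak{F}$ with countably many labels and infinitely many hues.

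Let $g$ be an $n$-tuple in a finite good graph with these labels, let $I\subseteq\{1,\dots,n\}$, and let diagram $\Delta$ agree with the diagram of $g$ on $I\times I$. Take a disjoint good graph that consists of the vertices of a tuple $g'$ with diagram $\Delta$. Identify $g'_i$ with $g_i$ for each $i\in I$, and label the missing edges with distinct unused hues. The result is good, because each triangle either lies in one of the two graphs or has an edge whose hue occurs nowhere else. Starting with one vertex and repeating this step, we obtain a countable good graph $G$ in which such a tuple $g'$ exists for all $g$, $I$, and $\Delta$.

Make $G^n$ an independent model as in Lemma~\ref{triangle}, but give each tuple the valuation that its diagram has in $\mathfrak{F}$. By the choice of $G$, the $\sim_X$-class of a tuple is mapped onto the $\sim_X$-class of its diagram, for each $X\subseteq V$. In particular, all diagrams occur. By induction, a tuple and its diagram satisfy the same formulae under each $U$. So $\phi$ fails in an independent model.
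\end{proof}

\subsection{First Dichotomy: Final Step}

\begin{theorem}\label{first dichotomy}
For any signature $(\cH,\cA)$ over a finite set of variables, the following are equivalent:
\begin{enumerate}
\item family $\cH$ is acyclic,
\item the system of Section~\ref{axioms section} is strongly complete for independent models,
\item the logic of independent models is finitely axiomatisable,
\item each formula satisfiable in an independent model is satisfiable in a finite one,
\item the logic of independent models is decidable.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 implies items 2 and 4 by Theorems~\ref{completeness} and~\ref{fmp}. Item 2 implies item 3 by Theorem~\ref{soundness}, since $V$ is finite and the tautologies follow from finitely many schemata. Assume item 3 and suppose that $\cH$ has a cycle. By Lemma~\ref{limit}, the finitely many axioms are all valid in some $\mathfrak{F}_m$. Then so is the whole logic, contrary to Lemma~\ref{bad frame}. Thus, item 3 implies item 1.

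Independence and Definition~\ref{sat} are expressible in first-order logic, so the valid formulae are recursively enumerable. Under item 4, so are the non-valid ones, which gives item 5. Item 5 implies item 1 by Theorem~\ref{undecidable}.
\end{proof}

\section{Message Models}\label{message section}

We first replace formulae with constraints on tuples of messages and solve these constraints for tame families. Then we show that any other family can encode tilings.

\subsection{Requirements}

Consider relation symbols, each with a {\em scope} in $\cH$. A {\em structure} consists of nonempty sets $D_x$ and a subset of $D^X$ for each symbol of scope $X$. A symbol holds at $d\in D^V$ if $d_X$ is in this subset. For any $T\subseteq V$, expression $\Box_T\alpha$ (respectively, $\Diamond_T\alpha$) holds at $d$ if $\alpha$ holds at all (respectively, some) tuples that agree with $d$ on $T$. A {\em positive} combination is one built with $\wedge$, $\vee$, $\top$, and $\bot$.

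\begin{definition}
A test is a positive combination of expressions $\Box_T\beta$, where $T\subseteq V$ and $\beta$ is a Boolean combination of symbols. A requirement of scope $X\in\cH$ is a positive combination of expressions $\Diamond_X\gamma$, where $\gamma$ is a test. A solution of a set of requirements is a structure in which all of them hold at all tuples.
\end{definition}
We treat $\beta$ as the test $\Box_V\beta$, and a symbol $P$ of scope $X$ as the requirement $\Diamond_XP$.

\begin{lemma}\label{to requirements}
From $\phi\in\Phi$ one can compute a finite set of requirements that has a solution iff $\phi$ is satisfiable in message models.
\end{lemma}
\begin{proof}
By Lemma~\ref{static}, let $\phi$ be announcement-free and $U=\varnothing$. For each subformula $\eta=\B^T_X\psi$, take a symbol $P_\eta$ of scope $X$. Let $\nu$ range over the truth assignments to the atomic propositions of $\phi$. Obtain $\psi[\nu]$ from $\psi$ by replacing the outermost belief subformulae with their symbols and the remaining propositions with their values under $\nu$. For $Q\subseteq V$, define the test
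$$
{\sf ok}(\nu,Q)=\bigwedge\big\{\Box_T(P_\eta\to\psi[\nu])\;\big|\;\eta=\B^T_X\psi\mbox{ is a subformula of $\phi$, } T\subseteq Q\big\}.
$$
The requirements are $\Diamond_\varnothing\bigvee_\nu(\phi[\nu]\wedge{\sf ok}(\nu,\varnothing))$ and, for each subformula $\eta=\B^T_X\psi$,
\begin{equation}\label{req}
P_\eta\vee\Diamond_X\bigvee_\nu\big(\neg\psi[\nu]\wedge{\sf ok}(\nu,T)\big).
\end{equation}

Suppose that $\phi$ holds in a world of a message model. The truth of $\eta$ at $(s,d)$ depends only on $d_X$; use it to interpret $P_\eta$. Let state $s$ have assignment $\nu$ and let $Q\subseteq\cT_{(s,d)}$. If $d'$ agrees with $d$ on $T\subseteq Q$, then $T\subseteq\cT_{(s,d')}$, and so $\B^T_X\psi\to\psi$ holds at $(s,d')$. Thus, ${\sf ok}(\nu,Q)$ holds at $d$. All requirements now follow from Definition~\ref{sat}.

Conversely, take a solution. Let the states be the triples $(\nu,Q,h)$ such that ${\sf ok}(\nu,Q)$ holds at $h\in D^V$. Such a state has assignment $\nu$, and it belongs to $\|a\|_x$ iff $x\in Q$ and $h_x=a$. By the first requirement, states exist. We show by induction that a subformula $\psi$ holds in world $((\nu,Q,h),d)$ iff $\psi[\nu]$ holds at $d$. Only the case $\eta=\B^T_X\psi$ needs an argument.

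Let $P_\eta$ hold at $d$. Consider a world $((\nu',Q',h'),d')$ with $d'_X=d_X$ in which $T$ is trustworthy. Then $P_\eta$ holds at $d'$, $T\subseteq Q'$, and $d'_T=h'_T$. Since ${\sf ok}(\nu',Q')$ holds at $h'$, we get $\psi[\nu']$ at $d'$, as needed. If $P_\eta$ fails at $d$, then (\ref{req}) gives $\nu'$ and $d'$ such that $((\nu',T,d'),d')$ is a world with $d'_X=d_X$ in which $T$ is trustworthy and $\psi$ fails.

The first requirement now gives a world that satisfies $\phi$.
\end{proof}

\subsection{Tame Families}

Call a family {\em effective} if it is decidable whether a finite set of requirements over it has a solution. Variables that lie in no scope can be deleted from $V$ and from all subscripts, so they do not affect this notion.

\begin{lemma}\label{star}
A family that satisfies the Star rule is effective.
\end{lemma}
\begin{proof}
Enlarging the family if needed, let $V=\{b,a_1,\dots,a_n\}$ with $n\ge1$, and let the family consist of all subsets of the sets $\{a_i,b\}$. We can assume that each symbol has one of the scopes $\{a_i,b\}$. Indeed, a symbol $P$ of a smaller scope $X$ can be given such a scope if we add the requirement $\Diamond_X(\Box_XP\vee\Box_X\neg P)$.

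Consider a structure and a tuple $(u,v)$, where $u=(u_1,\dots,u_n)$, $u_i\in D_{a_i}$, and $v\in D_b$. Let $t_i(u_i,v)$ be the set of symbols of scope $\{a_i,b\}$ that hold at it. Let $q(v)=(q_1,\dots,q_n)$, where $q_i=\{t_i(u',v)\mid u'\in D_{a_i}\}$. The {\em cell} of $(u,v)$ is
$$\big(q(v),t_1(u_1,v),\dots,t_n(u_n,v)\big).$$
The {\em trace} of $u$ is the set of cells of $(u,v')$ for all $v'\in D_b$. The {\em position} of $(u,v)$ is the pair $(\rho,c)$ of this trace and the cell of $(u,v)$. There are finitely many possible cells and positions. For a cell $c=(q,t_1,\dots,t_n)$, let $c|_i=(q,t_i)$, and let $\rho|_i=\{c|_i\mid c\in\rho\}$.

The truth of a test at a tuple can be computed from its position $(\rho,c)$. To list the sequences $(t_1,\dots,t_n)$ at the tuples that agree with it on $T$, start with $c$ if $b\in T$ and with any cell of $\rho$ otherwise. Then, for each $a_i\notin T$, replace $t_i$ with any element of the set $q_i$ of that cell.

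The {\em $X$-view} of $(\rho,c)$ consists of the first component of $c$ if $b\in X$, the set $\rho|_i$ if $a_i\in X$, and also $c|_i$ if $X=\{a_i,b\}$. The $X$-view of the position of a tuple $d$ depends only on $d_X$. We call it the view of $d_X$.

Let $\cR$ be a nonempty set of sets of cells. Its positions are the pairs $(\rho,c)$ with $c\in\rho\in\cR$. Say that $\Diamond_X\gamma$ holds {\em formally} at a position if $\gamma$ holds at some position of $\cR$ with the same $X$-view. Call $\cR$ a {\em certificate} if
\begin{enumerate}
\item all $\rho\in\cR$ have the same nonempty set $Q$ of first components of cells,
\item $q_i=\{t\mid(q,t)\in\rho|_i\mbox{ for some }\rho\in\cR\}$ for all $q\in Q$ and $i\le n$,
\item all requirements hold formally at all positions of $\cR$.
\end{enumerate}
The existence of a certificate is decidable. The set of traces of a solution is a certificate: items 1 and 2 are immediate, and item 3 holds because each true expression $\Diamond_X\gamma$ is formally true and requirements are positive.

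It remains to build a solution from a certificate. Let $D_b=Q\times\mathbb{N}$. A function on $D_b$ {\em enumerates} a set $\rho$ or $\rho|_i$ if it maps each $(q,k)$ to an element of this set with first component $q$ and takes each element infinitely often. Let $D_{a_i}$ consist of all functions that enumerate $\rho|_i$ for some $\rho\in\cR$. Interpret the symbols so that $t_i(f,v)$ is the second component of $f(v)$. By items 1 and 2, $q(v)=q$ for $v=(q,k)$. It follows that, for each scope $X$, each $e\in D^X$ has the view of some position of $\cR$.

We claim that every position $(\rho,c)$ of $\cR$ with this view is the position of a tuple extending $e$. Extend $e$ to a pair $(f,v)\in D_{a_i}\times D_b$ such that $f$ enumerates $\rho|_i$ and $f(v)=c|_i$. This is possible because the views coincide. Divide each of the infinite fibres of $f$ into infinite parts, one for each cell of $\rho$ with the corresponding projection. This gives a function $g$ that enumerates $\rho$ and satisfies $g(\cdot)|_i=f$, and we can arrange that $g(v)=c$. The tuple $(g(\cdot)|_1,\dots,g(\cdot)|_n,v)$ has position $(\rho,c)$, which proves the claim.

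Thus, each expression $\Diamond_X\gamma$ that holds formally at a position with the view of $e$ is true at $e$. By item 3 and positivity, the structure is a solution.
\end{proof}

\begin{lemma}\label{tame effective}
Each tame family is effective.
\end{lemma}
\begin{proof}
We use induction on Definition~\ref{tame}, with Lemma~\ref{star} as the base. Symbols of empty scope are truth values, and we eliminate them by trying all possibilities.

\vspace{1mm}\noindent{\em Sum.} Let $V_1$ and $V_2$ be the variables of the two families. Put each $\beta$ in conjunctive normal form. A clause has the form $\beta_1\vee\beta_2$, where $\beta_i$ depends only on $V_i$, and $\Box_T(\beta_1\vee\beta_2)$ is equivalent to $\Box_T\beta_1\vee\Box_T\beta_2$. So each test is equivalent to a disjunction of tests $\gamma_1\wedge\gamma_2$, where $\gamma_i$ uses only the symbols of the $i$-th family. Next, $\Diamond_X$ distributes over disjunctions, and $\Diamond_X(\gamma_1\wedge\gamma_2)$ is equivalent to $\Diamond_{X\cap V_1}\gamma_1\wedge\Diamond_{X\cap V_2}\gamma_2$. One of these subscripts is $X$ and the other is empty.

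Each resulting expression $\Diamond_\varnothing\gamma_i$ has the same truth value at all tuples. Guess which of them are true. Replace those with $\top$ and the others with $\bot$, and add the ones guessed true as separate requirements. By positivity, the original set has a solution iff the new set has one for some guess. The new set splits into requirements over the first family and requirements over the second. It has a solution iff both parts do.

\vspace{1mm}\noindent{\em Cone.} Let $N$ be the number of occurrences of $\Diamond_\varnothing$. In a solution, choose a witness for each true expression $\Diamond_\varnothing\gamma$. Shrink $D_z$ to the values used by these witnesses and one arbitrary value. True tests stay true at the remaining tuples. If $X\ne\varnothing$, then $z\in X$, so the witnesses for $\Diamond_X\gamma$ at the remaining tuples are kept. Thus, we obtain a solution with at most $N+1$ values of $z$.

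For each $l\le N+1$, we can check for a solution with $D_z=\{1,\dots,l\}$ as follows. Replace each symbol $P$ of scope $X$ with symbols $P^1,\dots,P^l$ of scope $X\setminus\{z\}$. Translate each expression $\alpha$ into $\alpha^j$, its meaning when $z$ has value $j$. Here $(\Box_T\beta)^j$ is $\Box_{T\setminus\{z\}}\beta^j$ if $z\in T$ and $\bigwedge_k\Box_T\beta^k$ otherwise. Similarly, $(\Diamond_X\gamma)^j$ is $\Diamond_{X\setminus\{z\}}\gamma^j$ if $X\ne\varnothing$ and $\bigvee_k\Diamond_\varnothing\gamma^k$ otherwise. The translations of the requirements for all $j\le l$ are requirements over the smaller family, to which the induction hypothesis applies.
\end{proof}

\subsection{Families That Are Not Tame}

Two distinct variables are {\em joined} if some member of $\cH$ contains both. Variable $x$ {\em omits} $y$ if some member contains $x$ but not $y$. An unordered pair of distinct variables is a {\em ladder} if they can be named $x$ and $y$ so that either
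\begin{enumerate}
\item[(L1)] $x$ and $y$ omit each other, or
\item[(L2)] there is a third variable $z$ such that $z$ and $y$ omit each other, $z$ omits $x$, and $y$ is joined to both $x$ and $z$.
\end{enumerate}
A {\em grid} is a tuple $(x,x',y,y')$ such that $\{x,x'\}$ and $\{y,y'\}$ are ladders and the pairs $\{x,y\}$, $\{x',y\}$, and $\{x,y'\}$ are joined. We allow $x'=y'$.

\begin{lemma}\label{grid}
If a family contains $\varnothing$, is closed under intersections, and is not tame, then it has a grid.
\end{lemma}
\begin{proof}
We use induction on the number of variables in the family. Suppose that some variable lies in all nonempty members, or that the family splits into two parts with disjoint nonempty sets of variables. Then the family with that variable removed, or one of the two parts (with $\varnothing$), is not tame. It is closed under intersections, so it has a grid, which is also a grid of the original family. Assume from now on that neither is the case.

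Call the minimal nonempty members {\em blocks}. By closure under intersections, distinct blocks are disjoint, and a member that meets a block contains it. There are at least two blocks, since a unique block would lie in all nonempty members. Moreover, each block $B$ lies in a member together with another block. Otherwise, the members containing $B$ would be disjoint from all others, and the family would split.

\vspace{1mm}\noindent{\em Case I:} a member $E$ with at least three variables contains two blocks $A$ and $B$. Take $a\in A$, $b\in B$, and $c\in E\setminus\{a,b\}$. By symmetry, assume that $c\notin A$. Then $\{a,b\}$ satisfies (L1), and $\{c,b\}$ satisfies (L2) with $z=a$ and $y=b$. So $(a,b,c,b)$ is a grid.

\vspace{1mm}\noindent{\em Case II:} a member $E$ with at least three variables contains only one block $B$. Let $A$ be another block that lies in a member together with $B$. Then $A\cap E=\varnothing$. Take $a\in A$, $b\in B$, and distinct $c,d\in E\setminus\{b\}$. Pair $\{c,a\}$ satisfies (L1), and $\{d,b\}$ satisfies (L2) with $z=a$ and $y=b$. So $(b,d,c,a)$ is a grid.

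\vspace{1mm}\noindent{\em Case III:} all members have at most two variables. The graph of joined pairs is connected, since the family does not split. It is not a star, since the family is not tame. Hence it has an edge $\{x,y\}$ such that $y$ has a neighbour $x'\ne x$ and $x$ has a neighbour $y'\ne y$. Members $\{x,y\}$, $\{x',y\}$, and $\{x,y'\}$ show that $\{x,x'\}$ and $\{y,y'\}$ satisfy (L1). So $(x,x',y,y')$ is a grid.
\end{proof}

\begin{lemma}\label{grid undecidable}
If $\cH$ has a grid, then the logic of message models is undecidable.
\end{lemma}
\begin{proof}
We use announcement-free formulae, so by Lemma~\ref{static} we can take $U=\varnothing$. Assign a pair of distinct variables $x,y$ to each atomic proposition $p$ that we use. For $a\in D_x$ and $b\in D_y$, let $p(a,b)$ mean that $p$ holds in some state of $\|a\|_x\cap\|b\|_y$. Any family of relations arises in this way. Indeed, for each $p$ and each pair $(a,b)$ in its relation, take a state in which $p$ is the only true proposition and $a\in D_x$ and $b\in D_y$ are the only true messages. Add one state in which nothing is true.

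The following statements about these relations are expressible in $\Phi$.
\begin{enumerate}
\item If $x,y\in X\in\cH$, then $\neg\B^{x,y}_X\neg p$ says that $p$ holds of the current values of $x$ and $y$. Thus, any Boolean combination $\beta$ of relations on joined pairs is expressible, and $\K_\varnothing\beta$ is its universal closure.
\item For any distinct $x$ and $y$, joined or not, $\B^{x,y}_\varnothing(p\to\beta)$ is the universal closure of $p(x,y)\to\beta$.
\item If $x\in X\in\cH$ and $y\notin X$, then $\K_\varnothing\neg\B^{x,y}_X\neg p$ says that $\forall x\exists y\,p(x,y)$.
\end{enumerate}

We claim that, for each ladder $\{x,y\}$, there is an expressible statement about relations $e(x,y)$ and $s(x,y)$ and some auxiliary relations with two properties. First, it implies that there are messages $a_0,a_1,\ldots\in D_x$ and $b_0,b_1,\ldots\in D_y$ with $e(a_k,b_k)$ and $s(a_{k+1},b_k)$ for all $k$. Second, it can be made true whenever all sets of messages are $\mathbb{Z}$ and $e$ and $s$ are graphs of bijections. The claim is symmetric in $x$ and $y$: exchange $e$ with $s$ and drop $a_0$.

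Under (L1), take $\forall x\exists y\,e(x,y)$ and $\forall y\exists x\,s(x,y)$. Under (L2), take
$$\forall z\exists y\,e'(z,y),\qquad\forall y\exists z\,s'(z,y),\qquad\forall z\exists x\,p(z,x),$$
and the universal closure of
$$
p(z,x)\to\big((e'(z,y)\to e(x,y))\wedge(s'(z,y)\to s(x,y))\big).
$$
The first two statements produce the sequences in $D_z$ and $D_y$, and the last two copy the former sequence to $D_x$. For the second property, let $p$ be equality, $e'=e$, and $s'=s$. This proves the claim.

Now let $(x,x',y,y')$ be a grid and fix a finite set of tiles. Take the statements of the claim for relations $e_1(x,x')$, $s_1(x,x')$ and for relations $e_2(y,y')$, $s_2(y,y')$, with different auxiliary relations. For each tile $t$, take relations $t(x,y)$, $t^1(x',y)$, and $t^2(x,y')$. Add the universal closures of $\bigvee_t t(x,y)$ and of
\begin{align*}
e_1(x,x')&\to(t(x,y)\to t^1(x',y)), & s_1(x,x')&\to\neg(t^1(x',y)\wedge r(x,y)),\\
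e_2(y,y')&\to(t(x,y)\to t^2(x,y')), & s_2(y,y')&\to\neg(t^2(x,y')\wedge r'(x,y)),
\end{align*}
for each tile $t$, each tile $r$ that cannot be to the right of $t$, and each tile $r'$ that cannot be above $t$. All of these are expressible by items 1 and 2.

Suppose that the conjunction of all these statements is satisfiable. Let $a_k\in D_x$ and $b_l\in D_y$ be the sequences that the two ladders give for $x$ and $y$. Putting at $(k,l)$ any tile $t$ with $t(a_k,b_l)$ tiles $\mathbb{N}^2$. Conversely, given a tiling of $\mathbb{Z}^2$, let all sets of messages be $\mathbb{Z}$. Let $e_i$ be equality, let $s_i(k,k')$ mean $k=k'+1$, and let each of $t(k,l)$, $t^1(k,l)$, and $t^2(k,l)$ mean that $t$ is placed at $(k,l)$. With suitable auxiliary relations, all statements hold. The lemma follows from Berger's theorem.
\end{proof}

\subsection{Second Dichotomy: Final Step}

\begin{theorem}\label{second dichotomy}
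For any signature $(\cH,\cA)$ over a finite set of variables, the logic of message models is decidable iff $\cH$ is tame.
\end{theorem}
\begin{proof}
If $\cH$ is tame, use Lemmas~\ref{to requirements} and~\ref{tame effective}. Otherwise, use Lemmas~\ref{grid} and~\ref{grid undecidable}.
\end{proof}

\begin{corollary}
For the unrestricted language over a finite set $V$, the logic of independent models and the logic of message models are decidable if $V$ has at most two variables and undecidable otherwise.
\end{corollary}
\begin{proof}
Family $\mathcal{P}(V)$ is a star if $V$ has at most two variables. Otherwise, the two-element subsets of any three variables form a cycle.
\end{proof}

\section{Conclusion}\label{conclusion section}

When all data can be forged, the pattern of access to the data determines whether the logic of trust-based beliefs is decidable. For the signatures considered here, the boundary in independent models is $\beta$-acyclicity, and on its good side the Independence axiom is the only new law. In message models, trust links variables that no agent sees together, and the boundary moves to tameness. Three questions remain open: an axiomatisation for message models over tame families, the exact complexity of the decidable cases, and the classification when only some of the variables can be forged.

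\end{document}
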